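# Positivity of graph matrix expansions is undecidable for Sparse PCA and Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-of-Squares (SoS) lower bounds for random problems are usually proved by expanding a candidate moment matrix into graph matrices and showing that it is positive semidefinite with high probability. Potechin and Rajendran gave general sufficient conditions for this and applied them to Sparse PCA and Tensor PCA. We study how close to necessary such conditions can be made.

We prove that no algorithm decides whether a finite expansion is positive semidefinite with high probability. This holds for Gaussian inputs and for moment matrices that satisfy all the linear constraints of either of their two programs.

The result holds with a polynomial gap. Let $\theta^*$ be the largest weight with which a candidate can be mixed into the uniform distribution while remaining feasible. For Sparse PCA with $m$ samples, at any degree $2q\ge2$, it is undecidable whether $\theta^*=1$ or $\theta^*\le(m^6/k)^q$. Here the sparsity $k\ge m^{12q}$ and the dimension are fixed integer powers of $m$. This is nearly optimal, since diagonal dominance gives $\theta^*\ge(k+1)^{-q}$ for the same class of candidates. For Tensor PCA of order at least 3 and even degree at least 10, it is undecidable whether $\theta^*=1$ or $\theta^*\le n^{-1/2+\varepsilon}$.

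## 1 Introduction

The SoS hierarchy is a standard benchmark for hardness in high-dimensional statistics. A lower bound against it requires a pseudo-expectation whose moment matrix $\Lambda$ is positive semidefinite (PSD). The entries of $\Lambda$ are typically polynomials in the random input that respect its symmetries. One can then write $\Lambda=\sum_\alpha\lambda_\alpha M_\alpha$, where the $M_\alpha$ are graph matrices [1, 2].

Potechin and Rajendran [3] proved sub-exponential time lower bounds for Sparse PCA and Tensor PCA in this way. Both bounds follow from one general theorem [3, Theorem F.108]. It deduces $\Lambda\succeq0$ from three conditions on the coefficients $\lambda_\alpha$ and a bound on a truncation error. They propose it as a tool for other problems.

Their conditions are sufficient, and they leave slack. Recent work has removed such slack for particular programs, including the Lovász theta function [4] and ellipsoid fitting [5], using candidates that rely on exact cancellations. One might therefore hope for a general theorem that recognizes every feasible candidate, perhaps after the candidate is weakened a little.

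*Is there a checkable criterion for positivity of a graph matrix expansion that is sufficient and approximately necessary?*

We show that there is none, already for the two programs of [3] at constant degree. To give meaning to "approximately", we allow a candidate to be diluted: it is mixed with weight $\theta$ into the uniform distribution on the feasible points. The formal statements are Theorems 3.2 and 3.4.

**Theorem 1.1.** *Consider degree $2q$ SoS for Sparse PCA on Gaussian data, where the sparsity $k\ge m^{12q}$ and the dimension are fixed integer powers of the number of samples $m$. No algorithm distinguishes candidates that are feasible from candidates that are infeasible at every dilution $\theta>(m^6/k)^q$.*

All the candidates in this theorem are feasible at $\theta=(k+1)^{-q}$, by diagonal dominance. So when $m$ is a small power of $k$, no general method substantially improves the worst-case guarantee of diagonal dominance.

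**Theorem 1.2.** *Consider SoS of even degree at least 10 for Tensor PCA on a Gaussian tensor of order at least 3. For every $\varepsilon\in(0,1/2)$, no algorithm distinguishes candidates that are feasible from candidates that are infeasible at every dilution $\theta>n^{-1/2+\varepsilon}$.*

Our contributions are the following.

1. We construct a simple Gaussian random matrix whose positivity encodes the Post correspondence problem.
2. We embed it in moment matrices for both programs. For Sparse PCA, the resulting gap has a nearly optimal exponent.
3. We deduce that every sound proof system misses some feasible candidate, and that sharp norm bounds for combinations of graph matrices are undecidable.

## 2 Sum-of-Squares candidates

A statement holds *with high probability* (whp) if its probability tends to 1 as the size parameter $n$ grows. The notation $\tilde O$ hides powers of $\log n$. Implied constants may depend on everything except $n$.

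**Definition 2.1** (Candidates). *A degree $2q$ candidate for constraints $g_1=\dots=g_s=0$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2q$ with $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[fg_i]=0$ whenever $\deg(fg_i)\le2q$. It is feasible if $\tilde{\mathbb E}[f^2]\ge0$ whenever $\deg f\le q$, that is, if its moment matrix is PSD.*

**Definition 2.2** (Templates). *A scalar is a rational function of rational powers of $n$, with real algebraic coefficients. A formula is a finite expression built from scalars, input entries and Kronecker deltas, using addition, multiplication and summation of an index over its range. A template gives a formula for $\tilde{\mathbb E}[x_{i_1}\cdots x_{i_j}]$ for each $j\le2q$, and must define a candidate for all large $n$ and all inputs.*

A template is the same as a finite graph matrix expansion, and the conversion is effective. Split each sum according to which indices coincide, and write the powers of each entry in the Hermite basis. Then replace each summed index that no longer occurs by the number of its possible values. This leaves finitely many shapes $\alpha$ with scalar coefficients $\lambda_\alpha$. Our results therefore also hold when the algorithm is given the list of shapes and coefficients.

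**Definition 2.3** (Dilution). *Let $\mathbb E_0$ be expectation over a uniformly random feasible point. For $\theta\in[0,1]$, put $\tilde{\mathbb E}_\theta=(1-\theta)\mathbb E_0+\theta\tilde{\mathbb E}$. The feasibility threshold $\theta^*$ is the largest $\theta\in[0,1]$ for which $\tilde{\mathbb E}_\theta$ is feasible.*

By convexity, $\tilde{\mathbb E}_\theta$ is feasible exactly when $\theta\le\theta^*$.

### 2.1 The Post correspondence problem

A *Post instance* is a list of pairs of words $(g_1,h_1),\dots,(g_t,h_t)$. A solution is a nonempty sequence $i_1,\dots,i_p$ with $g_{i_1}\cdots g_{i_p}=h_{i_1}\cdots h_{i_p}$. It is undecidable whether a solution exists [6]. The solvable instances are recursively enumerable, so the unsolvable ones are not.

## 3 Undecidability for Principal Components Analysis

### 3.1 Sparse PCA

The input is a matrix $S\in\mathbb R^{m\times d}$ with independent standard Gaussian entries. The program studied in [3] is
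$$\text{maximize }\tfrac1k\|Sx\|^2\quad\text{subject to}\quad x_i^3=x_i\ \ (i\le d),\qquad\sum_ix_i^2=k .$$

We use candidates of a simple form. Take numbers $y_I$ for $I\subseteq[d]$ with $|I|\le2q$, where $y_\emptyset=1$. For a $k$-set $\Omega\subseteq[d]$, define $\mathcal L_\Omega(f)$ as follows. Set $x_i=0$ outside $\Omega$, reduce by $x_i^2=1$ inside $\Omega$, and replace each monomial $x_I=\prod_{i\in I}x_i$ by $y_I$. Let $\tilde{\mathbb E}$ be the average of $\mathcal L_\Omega$ over all $\Omega$.

The substitution and reduction annihilate every constraint, so $\tilde{\mathbb E}$ is a candidate. For disjoint $I$ and $J$,
$$\tilde{\mathbb E}\big[x_I\,x_J^2\big]=p_{|I|+|J|}\,y_I,\qquad p_j=\binom kj\Big/\binom dj\le(k/d)^j.\tag{1}$$
Call a template *bounded* if it has this form and whp $|y_I|\le1$ for all $I$.

**Proposition 3.1.** *Every bounded template satisfies $\theta^*\ge(k+1)^{-q}$ whp.*

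*Proof.* Dilution multiplies $y_I$ by $\theta$ for $I\ne\emptyset$. The moment matrix of $\mathcal L_\Omega$ is indexed by the subsets of $\Omega$ of size at most $q$, so it has at most $(k+1)^q$ rows. After dilution its diagonal entries are 1 and its other entries are at most $\theta$ in absolute value. It is diagonally dominant when $\theta=(k+1)^{-q}$. ∎

**Theorem 3.2.** *Fix integers $q\ge1$ and $K'\ge K\ge12q$, and let $m=n$, $k=n^K$, $d=n^{K'}$. There is an algorithm that maps each Post instance to a bounded template of degree $2q$ such that, whp,*

1. *if the instance has no solution, then $\theta^*=1$;*
2. *if the instance has a solution, then $\theta^*\le(m^6/k)^q=k^{-q(1-6/K)}$.*

The proof is in Appendix C.

A *criterion* is a procedure that reads a template and may accept it. It need not halt. It is *sound* if every template that it accepts is feasible whp.

**Corollary 3.3.** *Fix parameters as in Theorem 3.2. For every sound criterion there is a bounded template that is feasible whp, although the criterion accepts none of its dilutions by $\theta=n^{-s}$ with $s$ rational and $0\le s<q(K-6)$.*

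*Proof.* Given a Post instance, run the criterion in parallel on all these dilutions of its template. If the instance is solvable, soundness forbids acceptance. If some dilution were accepted for every unsolvable instance, the unsolvable instances would be recursively enumerable. ∎

We make three remarks.

1. Searching for a proof of feasibility in a sound, recursively axiomatized theory is a sound criterion. The corollary thus covers the machinery of [3] and every strengthening of it.
2. As $K$ grows, the exponent in Theorem 3.2 tends to the exponent in Proposition 3.1.
3. Our results concern the verification of a given candidate. They do not say that SoS values are uncomputable, and they do not conflict with the lower bounds of [3]. Our templates are not obtained by pseudo-calibration. They use an exact relation between coefficients, and we make no claim about their behavior after noise is applied to the input.

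### 3.2 Tensor PCA

Here $k$ denotes the order of the tensor. The input $A\in\mathbb R^{[n]^k}$ has independent standard Gaussian entries, and the program is
$$\text{maximize }\langle A,x^{\otimes k}\rangle\quad\text{subject to}\quad\|x\|^2=1 .$$
Theorem 3.2 uses two index sets of very different sizes. The next theorem shows that one index set suffices at higher degree.

**Theorem 3.4.** *Fix $k\ge3$, $q\ge5$ and a rational $\varepsilon\in(0,1/2)$. There is an algorithm that maps each Post instance to a template of degree $2q$ such that, whp,*

1. *if the instance has no solution, then $\theta^*=1$;*
2. *if the instance has a solution, then $\theta^*\le n^{-1/2+\varepsilon}$.*

*If $k=2q$, the template can also be chosen to have objective value $\Omega(n^{k/4})$ whp.*

When $k=2q$, each template is therefore a proposed proof of an $\Omega(n^{k/4})$ lower bound, and it is undecidable which proposals are correct. The proof is in Appendix D, where we also derive the following.

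**Corollary 3.5.** *Let $M$ range over finite combinations of graph matrices in a Gaussian tensor of order 3, with rows and columns indexed by $[n]^2$. No algorithm distinguishes the case that $\|M\|\le1$ whp from the case that $\|M\|\ge1+c$ whp for some constant $c>0$ depending on $M$.*

## 4 Related work

**Graph matrices.** The approximate factorization in [3] generalizes the planted clique analysis of Barak et al. [2]. Ahn, Medarametla and Potechin [1] determine the norm of a graph matrix up to logarithmic factors, and Xu, Fu, Qiao and Tao [7] give sharper estimates. Lehner's formulas give limiting norms for linear combinations of independent Wigner matrices with fixed matrix coefficients, and Kunisky [8] expresses these formulas as semidefinite programs. Corollary 3.5 rules out an effective exact description of this kind for general combinations of graph matrices.

**Undecidable positivity.** The closest analogue is the theorem of Hatami and Norin [9] that linear inequalities between homomorphism densities are undecidable. Positivity is also undecidable for matrix product operators [10] and in tensor products of free algebras [11]. Those problems quantify over all graphs, all lengths or all representations. Ours concerns a typical sample from one Gaussian ensemble. We know of no earlier undecidability result for graph matrices.

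**Ingredients.** Lemma B.1 is known from work on freeness of semigroups [12, 13], and we include a proof for completeness. Lemma B.3 is a quantitative form of the Fock space picture of free probability [14], proved by Gaussian conditioning as in [15]. The use of sums over matchings to extend second moments appears in [16].

## 5 Conclusion

Sufficient conditions for positivity, such as those of Potechin and Rajendran, cannot be developed into a decision procedure, even with a polynomial loss in dilution. We leave open whether Theorem 3.4 holds at degree 4, and what its optimal gap is.

## A Overview and proof techniques

Let $G_0,G_1$ be $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries, and let $e$ be a unit vector. For a binary word $U$, let $G_U$ be the corresponding product. The vectors $G_Ue$ are nearly orthonormal, so $G_Ue\otimes G_Ve$ records the pair of words $(U,V)$.

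An operator $N=\rho\sum_iG_{U_i}\otimes G_{V_i}$ prepends one pair from a fixed list. The vector $\xi=(I-N)^{-1}(e\otimes e)$ is then a sum over all sequences of pairs. If distinct sequences give distinct pairs of words, $\|\xi\|^2$ tends to an explicit rational number. Any coincidence makes the limit strictly larger. A rank-one perturbation turns this comparison into positivity of a matrix $Q$ that is polynomial in $G_0$ and $G_1$.

Appendix B constructs $Q$. Appendix C uses $Q$ as the formal covariance of a latent vector that biases the signs of $x$. Appendix D embeds $Q$ in a symmetric tensor and bounds the extra terms created by symmetrization.

## B A random matrix that encodes the Post correspondence problem

A *tile set* is a list $(U_1,V_1),\dots,(U_r,V_r)$ of pairs of binary words. For a sequence $w=(w_1,\dots,w_j)$ in $[r]$, possibly empty, put
$$\pi(w)=(U_{w_1}\cdots U_{w_j},\ V_{w_1}\cdots V_{w_j}).$$
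The tile set is *free* if $\pi$ is injective.

**Lemma B.1.** *From a Post instance one can compute a tile set that is free if and only if the instance has no solution.*

*Proof.* Treat $1,\dots,t,\#,\triangleright,\triangleleft$ as new letters. Take the tiles
$$(\triangleright i\#,\,g_i),\quad(i\#,\,g_i),\quad(\triangleleft,\,\triangleleft),\qquad(\triangleright i,\,h_i),\quad(\#i,\,h_i),\quad(\#\triangleleft,\,\triangleleft)\qquad(i\in[t]).$$
A solution gives two factorizations of the pair $(\triangleright i_1\#i_2\#\cdots i_p\#\triangleleft,\ g_{i_1}\cdots g_{i_p}\triangleleft)$. One uses the first three kinds of tile and the other uses the last three.

Conversely, take two distinct sequences with the same product, and delete their common initial tiles. Neither becomes empty, because all first components are nonempty. The first components are distinct, and the only prefix relations among them are between $\triangleright i\#$ and $\triangleright i$. So the two sequences begin with these two tiles, respectively.

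The second sequence must continue with $\#j$ or with $\#\triangleleft$. In the former case the first sequence continues with $j\#$, and the situation repeats. Eventually the latter case occurs, and the first sequence continues with $\triangleleft$. Comparing second components up to the first $\triangleleft$ gives a solution.

Finally, encode the letters by distinct binary words of equal length. ∎

Fix a tile set, and let $\ell\ge1$ bound the lengths of its words. Put
$$\rho=\frac1{r\,18^{\ell}},\qquad e=n^{-1/2}(1,\dots,1)^T,\qquad v=e\otimes e .$$
For $n\times n$ matrices $X_0,X_1$, let $X_U$ be the product along the word $U$. Define
$$N=\rho\sum_{i=1}^rX_{U_i}\otimes X_{V_i},\qquad Q=(I-N)(I-N)^T-(1-r\rho^2)\,vv^T+n^{-1/3}I .$$

Call $(X_0,X_1)$ *nearly Gaussian* if it can be coupled with $(G_0,G_1)$, whose entries are independent $\mathcal N(0,1/n)$, so that $\|X_a-G_a\|=\tilde O(n^{-1/2})$ whp for $a=0,1$.

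**Theorem B.2.** *If $(X_0,X_1)$ is nearly Gaussian, the following hold whp.*

1. *$\|Q\|\le3$, $\lambda_{\max}(Q)\ge1/4$, and all off-diagonal entries of $Q$ are $\tilde O(n^{-1/2})$.*
2. *If the tile set is free, then $Q\succeq0$.*
3. *Otherwise $\lambda_{\min}(Q)\le-c$, where $c>0$ depends only on the tile set.*

We need two lemmas. Put $\delta=\sqrt{(\log n)/n}$ and $h=\lfloor\frac12\log_2n\rfloor$. Let $W_j$ be the matrix with columns $G_Ue$ for $|U|\le j$.

**Lemma B.3.** *Whp, for all $j\le h$, the singular values of $W_j$ are $1\pm O(2^{j/2}\delta)$.*

*Proof.* List the words of length at most $h$ by increasing length. Apply Gram–Schmidt to the vectors $G_Ue$ to obtain orthonormal vectors $b_1=e,b_2,\dots$. If a vector depends on the earlier ones, choose the next orthonormal vector by any fixed rule.

Every nonempty word has the form $aU$ with $U$ earlier in the list. Hence $b_t$ is determined by the vectors $G_ab_s$ with $a\in\{0,1\}$ and $s<t$. Conditionally on these vectors, $G_0$ and $G_1$ remain independent Gaussian maps on the orthogonal complement of $b_1,\dots,b_{t-1}$. It follows that all the vectors $G_ab_t$ are independent with law $\mathcal N(0,I/n)$.

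Let $B_j$ have columns $b_t$ for $t<2^{j+1}$, and put $\Psi_j=[\,e\ \ G_0B_j\ \ G_1B_j\,]$. An $n\times t$ matrix with $t\le n$ and independent $\mathcal N(0,1/n)$ entries has singular values $1\pm(\sqrt t+s)/\sqrt n$ with probability at least $1-2\exp(-s^2/2)$ [17]. Also, whp all the inner products $\langle e,G_ab_t\rangle$ are $O(\delta)$. So whp every $\Psi_j$ has singular values $1\pm O(2^{j/2}\delta)$.

The columns of $W_j$ lie in the range of $B_j$. Thus $B_j^TW_j$ has the same singular values as $W_j$, and up to the order of columns,
$$W_{j+1}=\Psi_j\,\big(1\oplus B_j^TW_j\oplus B_j^TW_j\big).$$
Multiply the bounds, starting from $W_0=e$. The errors form a geometric series, and $2^{h/2}\delta=o(1)$. ∎

Now take $X_a=G_a$. Whp $\|G_a\|\le3$, and then
$$\|N\|\le r\rho\,9^\ell=2^{-\ell}\le1/2 .$$
Put $\xi=(I-N)^{-1}v$.

**Lemma B.4.** *Whp $\|\xi\|^2=Z+O(\delta)$, where*
$$Z=\sum_{w,w':\ \pi(w)=\pi(w')}\rho^{|w|+|w'|}.$$

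*Proof.* In the Hilbert space with an orthonormal basis indexed by pairs of words, let $c_j=\rho^j\sum_{|w|=j}\mathbf 1_{\pi(w)}$. Then $\|c_j\|\le(r\rho)^j=18^{-j\ell}$ and $Z=\|\sum_jc_j\|^2$.

Let $J=\lfloor h/\ell\rfloor$. For $i\le j\le J$ we have $N^iv=(W_{j\ell}\otimes W_{j\ell})c_i$. Lemma B.3 gives
$$\big|\langle N^iv,N^jv\rangle-\langle c_i,c_j\rangle\big|=O\big(\delta\,2^{j\ell/2}\,18^{-(i+j)\ell}\big).$$
These errors sum to $O(\delta)$. The tails $\sum_{j>J}\|N^jv\|$ and $\sum_{j>J}\|c_j\|$ are each at most $2\cdot2^{-h}=O(n^{-1/2})$. Since $\xi=\sum_jN^jv$, the lemma follows. ∎

*Proof of Theorem B.2.* Replacing $X_a$ by $G_a$ changes $Q$ by $\tilde O(n^{-1/2})$ in norm. All the estimates below tolerate this change, so we take $X_a=G_a$.

The singular values of $L=I-N$ lie in $[1/2,3/2]$. Hence the spectrum of $Q$ lies in $[-1,\,9/4+o(1)]$. Testing on a vector orthogonal to $v$ gives $\lambda_{\max}(Q)\ge1/4+n^{-1/3}$.

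Let $P$ be a fixed product of the $G_a$ and their transposes. Its norm is $O(1)$ whp, and its law is invariant under orthogonal conjugation. So an off-diagonal entry of $P$ is distributed as $\langle o,Po'\rangle$ for an independent random orthonormal pair $o,o'$. By concentration on the sphere and a union bound, all these entries are $\tilde O(n^{-1/2})$ whp. The same then holds for the off-diagonal entries of a tensor product $P\otimes P'$ of two such matrices. The entries of $vv^T$ equal $n^{-2}$, so part 1 follows.

For the other parts, write
$$Q-n^{-1/3}I=L\,\big(I-(1-r\rho^2)\,\xi\xi^T\big)\,L^T .$$
By Lemma B.4, the least eigenvalue of the middle factor is
$$\mu=1-(1-r\rho^2)Z+O(\delta).$$
The terms with $w=w'$ contribute exactly $1/(1-r\rho^2)$ to $Z$, and any other terms are positive.

If the tile set is free, there are no other terms. Then $\mu=O(\delta)$ and $Q\succeq(n^{-1/3}-O(\delta))I$.

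Otherwise $\mu$ tends to a negative constant. Testing on $L^{-T}\xi$ gives $\lambda_{\min}(Q)\le\mu/4+n^{-1/3}$. ∎

## C Application: Sparse PCA

We prove Theorem 3.2, using the tile set of Lemma B.1.

### C.1 The template

Let $H_1,H_2,H_3$ be the orthonormal Hermite polynomials of degrees 1, 2 and 3. For $a\in\{0,1\}$, let $X_a$ be the $m\times m$ matrix with zero diagonal and
$$X_a(s,t)=\frac1{\sqrt{md}}\sum_{i=1}^dH_1(S_{si})\,H_{a+2}(S_{ti})\qquad(s\ne t).$$

**Lemma C.1.** *The pair $(X_0,X_1)$ is nearly Gaussian.*

*Proof.* We use Yurinskii's coupling [18, Chapter 10]. Let $Y_1,\dots,Y_d\in\mathbb R^p$ be independent and centered, let $\eta>0$, and put $B=p\,\eta^{-3}\sum_i\mathbb E\|Y_i\|^3$. Then $\sum_iY_i$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\eta$ with probability $O\big(B(1+|\log B|/p)\big)$.

The $p=2m(m-1)$ functions $H_1(S_{si})H_{a+2}(S_{ti})$ of column $i$ are centered and orthonormal, with bounded fourth moments. Let $Y_i$ be the vector of these functions divided by $\sqrt{md}$. Then $\sum_iY_i$ has covariance $I/m$, and $\mathbb E\|Y_i\|^3=O((m/d)^{3/2})$.

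Taking $\eta=m^{-1/2}$ gives $B=O(m^5/\sqrt d)=o(1)$, because $d\ge m^{12}$. So the off-diagonal entries are within $3m^{-1/2}$ of Gaussian in Frobenius norm. Adding independent Gaussian diagonals costs $\tilde O(m^{-1/2})$ in operator norm. ∎

Let $Q$ be the resulting $m^2\times m^2$ matrix. Define $\phi_i\in\mathbb R^{m^2}$ by
$$\phi_i(s,t)=H_1(S_{si})H_2(S_{ti})\quad(s\ne t),\qquad\phi_i(s,s)=H_3(S_{si}).$$
These coordinates are orthonormal functions of column $i$. Hence $\Gamma=\frac1d\sum_i\phi_i\phi_i^T$ satisfies $\mathbb E\|\Gamma-I\|_F^2=O(m^4/d)$. Whp we therefore have
$$\|\Gamma^{-1}\|\le2,\qquad\max_i\|\phi_i\|=\tilde O(m).$$
We work on this event and on the event of Theorem B.2.

Define
$$C_{ij}=m^{-3}\,\phi_i^TQ\phi_j,\qquad y_I=\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}C_{ij},$$
where $\mathcal M$ runs over the perfect matchings of $I$. Together with (1), this is a template that can be computed from the tile set. All entries of $C$ are $\tilde O(1/m)$, so the template is bounded.

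### C.2 Feasibility when there is no solution

In this case $Q\succeq0$, so $C\succeq0$. Let $z\sim\mathcal N(0,C)$. By Wick's formula, $y_I=\mathbb E\,z_I$.

Fix $\Omega$ and a multilinear polynomial $f$ of degree at most $q$ in the variables of $\Omega$. For fixed $z$, consider the functional $x_I\mapsto z_I$ on polynomials reduced by $x_j^2=1$. It factorizes over coordinates, sends $x_j-z_j$ to $0$, and sends $(x_j-z_j)^2$ to $1-z_j^2$. Expanding $f$ around $z$ therefore gives
$$\mathcal L_\Omega(f^2)=\sum_{J\subseteq\Omega,\ |J|\le q}\mathbb E\Big[(\partial_Jf(z))^2\prod_{j\in J}(1-z_j^2)\Big].$$

Put $P=\partial_Jf(z)$ and $R=\prod_{j\in J}(1-z_j^2)-1$. Then $\|R\|_2=O(\max_jC_{jj})=o(1)$. Gaussian hypercontractivity gives $\|P\|_4^2\le3^q\|P\|_2^2$. By Cauchy–Schwarz,
$$\mathbb E[P^2(1+R)]\ge\big(1-3^q\|R\|_2\big)\|P\|_2^2\ge0 .$$
Thus every $\mathcal L_\Omega$ is feasible, and so is their average.

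### C.3 Infeasibility when there is a solution

Now $Q$ has orthonormal eigenvectors $\zeta_-,\zeta_+$ with eigenvalues $\lambda_-\le-c$ and $\lambda_+\ge1/4$. Put
$$\alpha_i=\langle\Gamma^{-1}\zeta_-,\phi_i\rangle,\qquad\beta_i=\langle\Gamma^{-1}\zeta_+,\phi_i\rangle .$$
These numbers are $\tilde O(m)$. Moreover $\sum_i\alpha_i\phi_i=d\zeta_-$ and $\sum_i\beta_i\phi_i=d\zeta_+$, so
$$\alpha^TC\alpha=\frac{d^2}{m^3}\lambda_-,\qquad\alpha^TC\beta=0,\qquad\beta^TC\beta=\frac{d^2}{m^3}\lambda_+ .\tag{2}$$

We test on $f=k^{-q}\langle\alpha,x\rangle\langle\beta,x\rangle^{q-1}$. Expand $f^2$ as a sum over tuples $\mathbf i\in[d]^{2q}$. Let $\Pi(\mathbf i)$ be the sum, over pairings of the $2q$ positions, of the product of the corresponding entries of $C$. Then $|\Pi(\mathbf i)|\le1$.

If the entries of $\mathbf i$ are distinct, its monomial has pseudo-expectation $p_{2q}\Pi(\mathbf i)$. For $j<2q$ there are $O(d^j)$ tuples with exactly $j$ distinct entries. For each of them, both the pseudo-expectation and $p_{2q}\Pi(\mathbf i)$ are at most $(k/d)^j$ in absolute value, by (1). So using $p_{2q}\Pi(\mathbf i)$ for every tuple changes $\tilde{\mathbb E}[f^2]$ by $\tilde O(m^{2q}/k)$.

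By (2), only pairings that match the two copies of $\alpha$ contribute to the full sum. With the convention $(-1)!!=1$,
$$\tilde{\mathbb E}[f^2]=p_{2q}\Big(\frac dk\Big)^{2q}m^{-3q}\,(2q-3)!!\,\lambda_-\lambda_+^{q-1}+\tilde O(m^{2q}/k).$$
Since $p_{2q}(d/k)^{2q}\to1$ and $k\ge m^{12q}$, this is at most $-c'm^{-3q}$ for a constant $c'>0$.

Under $\mathbb E_0$, conditionally on the support, $\langle\alpha,x\rangle$ and $\langle\beta,x\rangle$ are Rademacher sums of variance $\tilde O(km^2)$. The inequalities of Hölder and Khintchine give $\mathbb E_0[f^2]=\tilde O(m^{2q}k^{-q})$.

Hence $\tilde{\mathbb E}_\theta[f^2]\ge0$ forces $\theta=\tilde O(m^{5q}k^{-q})$. For large $n$ this is at most $(m^6/k)^q$, which proves Theorem 3.2. ∎

## D Application: Tensor PCA

We prove Theorem 3.4, again using the tile set of Lemma B.1.

### D.1 The template

Write $A_{ijl}$ for the entry of $A$ at $(i,j,l,\dots,l)$. Let $X_0,X_1$ have zero diagonal and
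$$X_0(i,j)=A_{iji}/\sqrt n,\qquad X_1(i,j)=A_{ijj}/\sqrt n\qquad(i\ne j).$$
This pair is nearly Gaussian. Let $Q$ be the resulting matrix, indexed by $\alpha,\beta\in[n]^2$.

*Proof of Corollary 3.5.* Take $M=I-Q/3$. By Theorem B.2, whp $\|M\|\le1$ if the tile set is free, and $\|M\|\ge1+c/3$ otherwise. ∎

For $\alpha=(i,j)$, define $u_\alpha\in\mathbb R^n$ by $u_\alpha(l)=A_{ijl}/\sqrt n$ for $l\notin\{i,j\}$ and $u_\alpha(l)=0$ otherwise. These vectors are independent of each other and of $Q$. Let $\mathrm{Sym}$ denote the average over permutations of the tensor positions, and put
$$T=\sum_\alpha Q_{\alpha\alpha}\,u_\alpha^{\otimes2q}+\frac12\binom{2q}q\sum_{\alpha\ne\beta}Q_{\alpha\beta}\,\mathrm{Sym}\big(u_\alpha^{\otimes q}\otimes u_\beta^{\otimes q}\big).$$

A symmetric tensor $T$ of order $2q$ defines a functional $\mathcal L_T$ as follows. Its moments of degree $2q$ are the entries of $T$. Lower even moments are obtained by multiplying by a power of $\|x\|^2$, and odd moments vanish. This functional respects the constraint $\|x\|^2=1$. The functional $\mathbb E_0$ also has this form.

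We view $T$ as a quadratic form $T(\Phi,\Phi)=\mathcal L_T(\langle\Phi,x^{\otimes q}\rangle^2)$ on symmetric tensors $\Phi$ of order $q$. Its trace is $\mathcal L_T(1)$.

This form is PSD if and only if $\mathcal L_T$ is nonnegative on squares. Indeed, split $f$ by parity and homogenize the two parts to forms $f_0$ and $f_1$ of degrees $q$ and $q-1$. Then $\mathcal L_T(f^2)=\mathcal L_T(f_0^2)+\sum_i\mathcal L_T((x_if_1)^2)$.

Our template is
$$\tilde{\mathbb E}=\big(1-\gamma\,\mathcal L_T(1)\big)\mathbb E_0+\gamma\,\mathcal L_T,\qquad\gamma=n^{-q+(1-\varepsilon)/2}.\tag{3}$$

### D.2 Bounding the cross terms

Let $F_j$ be the matrix with columns $u_\alpha^{\otimes j}$, and write $F=F_q$.

**Lemma D.1.** *Whp, for all symmetric $\Phi$,*
$$\big|T(\Phi,\Phi)-\Phi^TFQF^T\Phi\big|\le\tilde O(n^{-1/2})\|\Phi\|^2 .$$

*Proof.* Expanding the symmetrization shows that the difference equals $\frac12\sum_{j=1}^{q-1}\binom qj^2\Phi^TM_j\Phi$, where
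$$M_j=\sum_{\alpha\ne\beta}Q_{\alpha\beta}\big(u_\beta^{\otimes(q-j)}\otimes u_\alpha^{\otimes j}\big)\big(u_\alpha^{\otimes(q-j)}\otimes u_\beta^{\otimes j}\big)^T .$$
The matrices $M_j$ and $M_{q-j}$ give the same form on symmetric tensors. So we may assume $j\le q/2$, and then $q-j\ge3$. Writing $\mathbf 1_\alpha$ for the standard basis of $\mathbb R^{n^2}$, we have
$$M_j=(F_{q-j}\otimes I)\,R\,(F_{q-j}\otimes I)^T,\qquad R=\sum_{\alpha\ne\beta}Q_{\alpha\beta}\big(\mathbf 1_\beta\otimes u_\alpha^{\otimes j}\big)\big(\mathbf 1_\alpha\otimes u_\beta^{\otimes j}\big)^T .$$

Condition on a matrix $Q$ that satisfies part 1 of Theorem B.2. Replace $u_\alpha$ by $0$ if $\|u_\alpha\|>2$, which whp changes nothing. We use two facts.

- We have $\|\mathbb E(u_\alpha u_\alpha^T)^{\otimes b}\|=O(n^{-\lceil b/2\rceil})$. Before truncation, Wick's formula writes this matrix as $n^{-b}$ times a sum over pairings, each of norm at most $n^{\lfloor b/2\rfloor}$. Truncation only decreases it in the PSD order.
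- By the matrix Chernoff bound [19], independent PSD matrices $Y_i$ of dimension $n^{O(1)}$ and norm at most $B$ satisfy $\|\sum_iY_i\|\le6\|\sum_i\mathbb EY_i\|+B\log^2n$ with probability $1-n^{-\omega(1)}$.

Apply them to $F_bF_b^T=\sum_\alpha(u_\alpha u_\alpha^T)^{\otimes b}$, which has $n^2$ terms. This gives $\|F_b\|=\tilde O(1)$ for $b\ge3$. It remains to bound $R$.

For $\mathcal A\subseteq[n]^2$, let $R_{\mathcal A}$ be the part of $R$ with $\alpha\in\mathcal A$ and $\beta\notin\mathcal A$. Then $R$ is four times the average of $R_{\mathcal A}$ over all $\mathcal A$. Fix $\mathcal A$. For $\alpha\in\mathcal A$ put $B_\alpha=\sum_{\beta\notin\mathcal A}Q_{\alpha\beta}\mathbf 1_\beta(u_\beta^{\otimes j})^T$. Then
$$R_{\mathcal A}R_{\mathcal A}^T=\sum_{\alpha\in\mathcal A}B_\alpha B_\alpha^T\otimes(u_\alpha u_\alpha^T)^{\otimes j}.\tag{4}$$

We have $B_\alpha^TB_\alpha=\sum_{\beta\notin\mathcal A}Q_{\alpha\beta}^2(u_\beta u_\beta^T)^{\otimes j}$. The weights $Q_{\alpha\beta}^2$ sum to at most 9, and each is $\tilde O(1/n)$. The two facts give $\|B_\alpha\|^2=\tilde O(1/n)$ for all $\alpha$.

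Next, $\sum_\alpha B_\alpha B_\alpha^T$ is the entrywise product of two PSD matrices. The first has entries $\sum_{\alpha\in\mathcal A}Q_{\alpha\beta}Q_{\alpha\beta'}$ and norm at most 9. The second has entries $\langle u_\beta,u_{\beta'}\rangle^j$ and diagonal at most $4^j$. By the Schur product theorem, their entrywise product has norm at most $9\cdot4^j$.

Now condition on the $u_\beta$ with $\beta\notin\mathcal A$, and apply the two facts to (4). We obtain $\|R_{\mathcal A}\|^2=\tilde O(1/n)$ with probability $1-n^{-\omega(1)}$. Since $\|R_{\mathcal A}\|\le n^{O(1)}$ always, $\mathbb E\|R_{\mathcal A}\|=\tilde O(n^{-1/2})$ uniformly in $\mathcal A$. The same bound holds for $\mathbb E\|R\|$, and Markov's inequality finishes the proof. ∎

Let $P$ be the orthogonal projection onto tensors supported on tuples of distinct indices.

**Lemma D.2.** *Whp $\|F^TPF-I\|=o(1)$.*

*Proof.* Put $z_l=u_\alpha(l)u_\beta(l)$ and $s_t=\sum_lz_l^t$. The $(\alpha,\beta)$ entry of $F^TPF$ is the sum of $z_{l_1}\cdots z_{l_q}$ over distinct indices. By Newton's identities it is a fixed linear combination of products $s_{t_1}s_{t_2}\cdots$ with $t_1+t_2+\dots=q$, in which $s_1^q$ has coefficient 1.

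Whp all $|z_l|=\tilde O(1/n)$, so $s_t=\tilde O(n^{-t/2})$ for $t\ge2$. Also $s_1=1+o(1)$ if $\alpha=\beta$, and $s_1=\tilde O(n^{-1/2})$ otherwise. Thus the diagonal entries are $1+o(1)$ and the others are $\tilde O(n^{-q/2})$. Each row has $n^2$ entries and $q\ge5$, so the claim follows. ∎

### D.3 Completing the proof

Put
$$\nu=\frac{q!}{n(n+2)\cdots(n+2q-2)}=\Theta(n^{-q}).$$
For symmetric $\Phi$ we have $\mathbb E_0\langle\Phi,x^{\otimes q}\rangle^2\ge\nu\|\Phi\|^2$, with equality when $P\Phi=\Phi$. To see this, let $g$ be a standard Gaussian vector. The top Hermite component of $\langle\Phi,g^{\otimes q}\rangle$ has squared norm $q!\|\Phi\|^2$, and it is the only component when $P\Phi=\Phi$. Now divide by $\mathbb E\|g\|^{2q}$.

By Lemma D.1, the form $T$ has trace norm $\tilde O(n^2+n^{q-1/2})$. Hence $\gamma T$ has trace norm $o(1)$. In particular, $\gamma\mathcal L_T(1)=o(1)$.

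**No solution.** Here $Q\succeq0$. By Lemma D.1,
$$\tilde{\mathbb E}\langle\Phi,x^{\otimes q}\rangle^2\ge\big((1-o(1))\nu-\gamma\,\tilde O(n^{-1/2})\big)\|\Phi\|^2=(1-o(1))\nu\|\Phi\|^2 .$$
So the template is feasible.

**A solution exists.** Let $\zeta$ be a unit eigenvector of $Q$ with eigenvalue at most $-c$, and put $\Phi=PF\zeta$. By Lemma D.2, $\|\Phi\|^2=1+o(1)$ and $\|F^T\Phi-\zeta\|=o(1)$. Lemma D.1 then gives $T(\Phi,\Phi)\le-c/2$. Therefore
$$\tilde{\mathbb E}_\theta\langle\Phi,x^{\otimes q}\rangle^2\le2\nu-\theta\gamma c/2 .$$
Feasibility forces $\theta=O(\nu/\gamma)=O(n^{-(1-\varepsilon)/2})$. For large $n$ this is at most $n^{-1/2+\varepsilon}$.

**The objective when $k=2q$.** In both places in (3), replace the tensor $\gamma T$ by $\gamma T+T'$, where
$$T'=\frac{\nu}{12\,n^{q/2}}\,\mathrm{Sym}(A).$$
As a matrix, $\mathrm{Sym}(A)$ is an average of a bounded number of $n^q\times n^q$ standard Gaussian matrices. Its operator norm is thus at most $3n^{q/2}$ whp, so $T'$ has norm at most $\nu/4$. The trace of $T'$ is a centered Gaussian with standard deviation $O(\nu)$. Both arguments above remain valid.

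The objective has three contributions. That of $\mathbb E_0$ is $\tilde O(1)$. That of $\gamma T$ is $o(n^{q/2})$, by the trace norm bound. That of $T'$ is
$$\frac{\nu\,\|\mathrm{Sym}(A)\|_F^2}{12\,n^{q/2}}=\Theta(n^{q/2})=\Theta(n^{k/4}).$$
This proves Theorem 3.4. ∎
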